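# THE COMMON NOISE TERM OF THE MASTER EQUATION IN CONVEX MEAN FIELD CONTROL: A SHARP HÖLDER THRESHOLD IN DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The purpose of this paper is to find how far the smoothness assumptions of A. Bensoussan, P. J. Graber and S. C. P. Yam [BGY] can be lowered. They use three derivatives of the costs to justify the common noise term of the master equation. We keep their additive noises and a strictly convex cost functional. We assume that the Lagrangian is $C^{1,1}$ and that the running mean field cost is $C^{1,\gamma}$ on the Hilbert space, $0<\gamma<1$. Before the terminal time, the gradient of the value function is then $C^\nu$ along translations for every non-integer $\nu\le 3(1+\gamma)/2$. Hence the common noise term exists and is continuous if $\gamma>1/3$. In dimension $n\ge3$, for every local noise and every horizon, we construct examples showing that neither the exponent nor the threshold can be improved. For $n\ge4$, they cannot be improved even for $C^\infty$ Lagrangians.

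## 1. INTRODUCTION

In mean field control, an additive common noise moves the whole population by one random translation. After lifting to a Hilbert space of random variables, its contribution to the Bellman equation is a multiple of
$$\mathcal C(X,t)=\sum_{j=1}^n\langle D_X^2V(X,t)(e^j),e^j\rangle ,$$
where $V$ is the value function and the $e^j$ are the coordinate vectors of $\mathbb R^n$. The master equation is the gradient of the Bellman equation, so it contains $D_X\mathcal C$. In [BGY, Proposition 8.1], the existence of this gradient is deduced from bounds on third derivatives of the costs. The classical solutions of [CDLL] and [GMMZ] require comparable smoothness.

Several results are known for rougher data. Convex $C^{1,1}$ data give a $C^{1,1}$ value function [MS, FSW]. For monotone games with Lipschitz data, Mou and Zhang [MZ] construct weak solutions and show by an example that classical ones cannot be expected. It is also known that $\mathcal C$ is the Laplacian of $z\mapsto V(X+z,t)$, so that it may exist when the full second derivative does not [BEZ, BM]. Since the noise is nondegenerate in $z$, Schauder theory suggests that a $C^{1,\gamma}$ cost should make $D_XV$ of class $C^{2+\gamma}$ in $z$. Every $\gamma>0$ would then be enough.

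We show that this is false. For $C^{1,1}$ Lagrangians and $n\ge3$, the correct exponent is $3(1+\gamma)/2$, and $D_X\mathcal C$ exists and is continuous for all admissible data if and only if $\gamma>1/3$. The positive half is in Section 4. The negative half, which is our main concern, consists of three examples.

1. For $n\ge3$ and any local noise, the mean field cost is a convex function of the standard deviation of one coordinate. It is thus constant along translations. The Lagrangian is $C^2$, with Hessian as close as we like to that of $|v|^2/2$.
2. For $n\ge4$ and any local noise, the Lagrangian is $C^\infty$. This example is infinite dimensional in nature. It exploits the gap between Gâteaux and Fréchet second derivatives on the Hilbert space.
3. For $n\ge3$, no local noise and $\gamma<1/3$, the cost is a pair interaction and $\mathcal C$ has no Gâteaux derivative at some point. So the conclusion of [BGY, Proposition 8.1] itself fails.

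The closest earlier work on the positive side is finite dimensional. Citti, Pascucci and Polidoro [CPP] obtain classical solutions of $u_{xx}+uu_y-u_t=f$ without a Hörmander condition, treating the first order terms as one directional derivative. We group terms in the same way. The scaling $1:3$ between noisy and transported variables, and the freezing of coefficients along a curve, come from the theory of Kolmogorov equations [CHM]. There, Chaudru de Raynal [Ch] found a threshold $1/3$ for a different question, weak uniqueness. We also use standard semiconcavity arguments [CS] and Campanato's method, as in the partial Schauder estimates of [DK]. That additive common noise does not regularize functions of the variance is observed in [CJ]. To our knowledge, the loss of regularity in the direction of the noise, and its exponent, are new.

We do not decide sharpness for $n\le2$, nor the case $\gamma=1/3$ with a $C^2$ Lagrangian. We also do not treat the local noise term of the master equation separately from the time derivative and the drift.

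## 2. FORMALISM

### 2.1. HILBERT SPACE

Let $(\Omega^0,\mathbb P^0)$ be the Wiener space of the common noise $b$, with filtration $\mathcal B^s$. Let $(\Omega^1,\mathbb P^1)$ carry the local noise $w$ and an independent, atomless, countably generated $\sigma$-algebra $\mathcal G^0$. Both noises are standard Wiener processes in $\mathbb R^n$. Let $\mathcal G^s$ be generated by $\mathcal G^0$ and $w$ up to time $s$. We set
$$\mathcal H_s=L^2(\Omega^1,\mathcal G^s;\mathbb R^n),\qquad \mathcal H=\mathcal H_T,$$
and let $\Pi_s$ be the orthogonal projection on $\mathcal H_s$. We write $X_i$ for the coordinates of $X$ and $\overline X=\mathbb E^1X$. Laws, variances and covariances refer to $\mathbb P^1$, so they are conditional on the common noise. The random fields of [BGY] fit this setting, as random variables under $\mathbb P\otimes m$.

A functional on $\mathcal P_2(\mathbb R^n)$ is identified with the functional on $\mathcal H$ obtained by evaluating it at the law of $X$. If such an $F$ is continuously Fréchet differentiable, then $D_XF(X)$ is $\sigma(X)$-measurable [CD, Proposition 5.25].

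### 2.2. DERIVATIVES ALONG TRANSLATIONS

Vectors $z\in\mathbb R^n$ are constant elements of $\mathcal H_0$. For a map $\varphi$ defined on $\mathcal H_t$, we denote by $\Delta_z\varphi(X)$ the Laplacian of $z\mapsto\varphi(X+z)$ at $0$. We denote by $\|\varphi(X+\cdot)\|_{C^\nu(B_\varrho)}$ the Hölder norm of this map on $\{|z|<\varrho\}$. Finally, $\omega_\alpha(r)=r^\alpha+r$.

## 3. CONTROL PROBLEM

### 3.1. SETTING OF THE PROBLEM

Throughout, $\sigma$ is an arbitrary $n\times n$ matrix and $\beta\ne0$. A control is a square integrable, $\mathcal B^s$-progressive process with $v(s)\in\mathcal H_s$. For $X\in\mathcal H_t$, the state and the cost are
$$X(s)=X+\int_t^sv(r)\,dr+\sigma(w(s)-w(t))+\beta(b(s)-b(t)),$$
$$J_{Xt}(v)=\mathbb E^0\Big[\int_t^T\big(\mathbb E^1l(X(s),v(s))+F(X(s))\big)ds+G(X(T))\Big].$$
Here $G(m)$ stands for $\int h\,dm+F_T(m)$ in [BGY]. We set $V(X,t)=\inf_vJ_{Xt}(v)$ and $\mathcal C=\Delta_zV$.

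### 3.2. ASSUMPTIONS

Fix $\gamma\in(0,1)$ and put
$$\theta=\frac{1+\gamma}2 .$$
The constants below are nonnegative.

**(A1)** $l$ has a Lipschitz gradient, and $l(x,v)-\frac\lambda2|v|^2+\frac{c_l'}2|x|^2$ is convex.

**(A2)** $F$ and $G$ depend only on the law. They are continuously Fréchet differentiable, with gradients of linear growth. The functionals $F+\frac{c'}2\|\cdot\|^2$ and $G+\frac{c_T'}2\|\cdot\|^2$ are convex, and
$$\lambda-c_T'T-(c'+c_l')\frac{T^2}2>0 .$$

**(A3)** $\|D_XF(X)-D_XF(Y)\|\le c\,\omega_\gamma(\|X-Y\|)$.

The inequality in (A2) is condition (4.19) of [BGY]. We state semiconvexity directly on $\mathcal H$, which is the form in which it is used there. The second derivative bounds of [BGY] imply (A3) for every $\gamma$.

The Hamiltonian is $H(x,p)=\min_v\,(l(x,v)+p\cdot v)$. Its minimizer is $H_p$, and $H_x=l_x(x,H_p)$. Both maps are Lipschitz.

## 4. PROPERTIES OF THE VALUE FUNCTION

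The results of this section are proved in Appendix A.

### 4.1. REGULARITY IN $X$ AND IN TIME

**Proposition 4.1.** *Assume (A1)–(A3). There is a unique optimal control. For $t<T$, the Fréchet gradient $\mathcal U=D_XV$ exists on $\mathcal H_t$, is $\sigma(X)$-measurable, and satisfies $\|\mathcal U(X,t)\|\le C(1+\|X\|)$. For $t\le s\le T'<T$ and $X,Y\in\mathcal H_t$,*
$$\begin{aligned}\|\mathcal U(X,t)-\mathcal U(Y,t)\|&\le C_{T'}\,\omega_\theta(\|X-Y\|),\\ \|\mathcal U(X,t)-\mathcal U(X,s)\|&\le C_{T'}(1+\|X\|)(s-t)^{\theta/2}.\end{aligned}\tag{4.1}$$
*Put $u(X,s)=H_p(X,\mathcal U(X,s))$ and $f(X,s)=H_x(X,\mathcal U(X,s))+D_XF(X)$. Along the optimal state, the control is $u(X(s),s)$ and*
$$\mathcal U(X,t)=\Pi_t\,\mathbb E^0\Big[\mathcal U(X(s),s)+\int_t^sf(X(r),r)\,dr\Big].\tag{4.2}$$

### 4.2. REGULARITY ALONG TRANSLATIONS

**Theorem 4.2.** *Assume (A1)–(A3). Let $T'<T$ and let $\nu\in(0,3\theta]$ be a non-integer. There are $C,N$ such that*
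$$\|\mathcal U(X+\cdot,t)\|_{C^\nu(B_1)}\le C(1+\|X\|)^N,\qquad t\le T',\ X\in\mathcal H_t .$$
*In particular, $\mathcal C$ is well defined for $t<T$, and it is continuous.*

### 4.3. THE MASTER EQUATION

Given $X\in\mathcal H_t$, define two curves in $\mathcal H$ that do not depend on the common noise:
$$X^0(s)=X+\sigma(w(s)-w(t)),\qquad \widehat X(s)=X^0(s)+\int_t^su(X^0(r),r)\,dr.\tag{4.3}$$

**Theorem 4.3.** *Assume (A1)–(A3) with $\gamma>1/3$. For $t<T$, the functional $\mathcal C(\cdot,t)$ is Fréchet differentiable, and $D_X\mathcal C=\Delta_z\mathcal U$ is continuous in $(X,t)$. Moreover,*
$$\lim_{\tau\downarrow0}\frac{\Pi_t\,\mathcal U(\widehat X(t+\tau),t+\tau)-\mathcal U(X,t)}{\tau}+\frac{\beta^2}2D_X\mathcal C(X,t)+f(X,t)=0 .\tag{4.4}$$

For smooth $V$, the limit is the sum of the time derivative, the drift term and the local noise term of [BGY, (8.1)]. So (4.4) is their master equation with these three terms grouped.

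## 5. A LOWER BOUND

### 5.1. PENALIZED PROBLEMS

From now on $n\ge3$. We write $z'$ for the last three coordinates of $z$ and $z''$ for the others. Set
$$S(X)=(\operatorname{Var}X_1)^{1/2},\qquad \phi(y)=\int_0^{y^+}\min(s^\gamma,1)\,ds .$$
For $R\ge1$, the functional $\phi(S-R)$ is convex and translation invariant. Its gradient $\phi'(S-R)(X_1-\overline X_1)e^1/S$ has norm at most $1$ and satisfies (A3).

We consider data satisfying (A1)–(A3) whose cost, for all initial conditions, can be written
$$J_{Xt}(v)=W(X)+\mathbb E^0\int_t^T\Big[\Lambda(X(s),v(s))+\mu\,\phi\big(S(X(s))-R\big)\Big]ds .\tag{5.1}$$
Here $\mu\in(0,1]$, and $W$ is Fréchet $C^\infty$ with bounded derivatives of order at least two. We also require
$$\Lambda(X,B(X))=0,\qquad \Lambda(X,v)\ge\tfrac18\|v-B(X)\|^2$$
for a Lipschitz map $B:\mathcal H\to\mathcal H$ such that $B(X)$ is $\sigma(X)$-measurable.

The state driven by the feedback $B$ is called the *free motion*. Put
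$$\kappa=\frac{|\sigma^*e^1|^2}{2R^2},\qquad A(X)=-\operatorname{Cov}(X_1,B_1(X))-\kappa S(X)^2 .$$
The common noise does not affect $X-\overline X$. So Itô's formula gives, along the free motion,
$$\frac d{ds}(S^2-R^2)=-2\kappa(S^2-R^2)-2A .\tag{5.2}$$

The idea is the following. Removing an excess $y=S-R$ by control takes a time $y^{1-\theta}$ and costs about $y^{1+\theta}$. Suppose that $A$ has size $r$ on a set of translations of diameter $r$. The common noise stays there for a time $r^2$, so an excess $y\approx r^3$ disappears at no cost. The slope of $V$ then changes by $r^{3\theta}$ under a translation of size $r$.

### 5.2. STATEMENT

Let $X^k\to X^*$ and $Y^k$ belong to $\mathcal H_0$, with $\|Y^k\|\le2$ and $S(X^k+yY^k)=R+y$ for $y\ge0$. Let $r_k\to0$ and $a_k\in[r_k,1]$. For $\delta\in(0,1)$, write
$$y_k=\delta a_kr_k^3,\qquad \tau_k=y_k^{1-\theta}.$$
We use three conditions.

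**(C1)** $A(X)\ge0$ whenever $R\le S(X)\le2R$.

**(C2)** There are $c,C>0$ such that the following holds for each small $\delta$ and all large $k$. With $\mathbb P^0$-probability at least $1-C\sqrt\delta$, the free motion from $X^k+y_kY^k$ satisfies $A\ge c\,a_kr_k$ on $[t,t+\sqrt\delta\,r_k^2]$.

**(C3)** For each $\delta$ there is $M$ such that the following holds for all large $k$, whenever $|z'|=Mr_k$ and $|z''|\le2\sqrt n\,Mr_k$. With $\mathbb P^0$-probability at least $1/2$, the free motion from $X^k+y_kY^k+z$ satisfies $\int_t^{t+\tau_k}A^+ds\le y_k/4$.

**Proposition 5.1.** *In the setting of Section 5.1, assume (C1)–(C3). Let $t<T$ and $\widetilde V=V-W$. Then $\widetilde V(\cdot,t)=0$ on $\{S\le R\}$. There are $\delta,c>0$ and $z^k\to0$ such that, for large $k$,*
$$\Delta_z\widetilde V(X^k+y_kY^k+z^k,t)\ge c\,y_k\,a_k^\theta\,r_k^{3\theta-2}.\tag{5.3}$$
*For every $\nu>1$, every $\varrho>0$ and large $k$,*
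$$\sup_{0\le y\le y_k}\|D_X\widetilde V(X^k+yY^k+\cdot,t)\|_{C^\nu(B_\varrho)}\ge c_{\nu,\varrho}\,a_k^\theta\,r_k^{3\theta-\nu}.\tag{5.4}$$

See Appendix B for the proof.

## 6. COUNTEREXAMPLES

In this section $T>0$ and $\beta\neq0$ are arbitrary. Let $\xi$ be a $\mathcal G^0$-measurable symmetric sign, and let $X^*=R\xi e^1$. The constructions and proofs are in Appendix C.

### 6.1. A CONVEX, TRANSLATION INVARIANT COST

**Theorem 6.1.** *Let $n\ge3$, $\gamma\in(0,1)$, $\epsilon_0>0$, and let $\sigma$ be any matrix. There are $R\ge1$ and $l\in C^2$, with $|D^2(l-\frac12|v|^2)|\le\epsilon_0$, such that the data $l$, $F=\phi(S-R)$, $G=0$ satisfy (A1)–(A3) and the following holds for every $t<T$.*

*(a) If $\nu>3(1+\gamma)/2$ and $\varrho>0$, then $\|\mathcal U(X+\cdot,t)\|_{C^\nu(B_\varrho)}$ is bounded on no neighbourhood of $X^*$.*

*(b) If $\gamma<1/3$, then $\mathcal C(\cdot,t)$ is Lipschitz on no neighbourhood of $X^*$.*

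*For $\gamma=1/3$, there are such data with $l\in C^{1,1}$ instead of $C^2$, for which $\mathcal C(\cdot,t)$ is $C^1$ on no neighbourhood of $X^*$.*

With the same $F$ and $G$, and with $l=|v|^2/2$, the value function is translation invariant and $\mathcal C\equiv0$. So the singularity along translations is not inherited from any roughness of $F$ in that direction.

### 6.2. THE CASE OF A SMOOTH LAGRANGIAN

**Theorem 6.2.** *Let $n\ge4$, $\gamma\in(0,1)$, and let $\sigma$ be any matrix. There are $R\ge1$ and data satisfying (A1)–(A3) for which (a) and (b) of Theorem 6.1 hold for every $t<T$. In these data, $l$ is $C^\infty$, $G$ is Fréchet $C^\infty$, and both have bounded derivatives of every order at least two.*

### 6.3. FAILURE AT A SINGLE POINT

**Theorem 6.3.** *Let $n\ge3$, $\sigma=0$ and $\gamma<1/3$. There are $l\in C^2$ and an even, compactly supported $\Phi\in C^{1,\gamma}(\mathbb R^n)$ such that the data*
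$$l,\qquad F(m)=\iint\Phi(x-x^1)\,dm(x)\,dm(x^1),\qquad G=0$$
*satisfy (A1)–(A3) and have the following property. For each $t<T$, there is $X\in\mathcal H_0$ at which $\mathcal C(\cdot,t)$ has no Gâteaux derivative.*

## APPENDIX A. PROOFS FROM SECTION 4

### A.1. PROOF OF PROPOSITION 4.1

*Convexity.* For $\epsilon>0$,
$$\Big\|Y+\int_t^sv\Big\|^2\le(1+\epsilon)(s-t)\int_t^T\|v\|^2+(1+\epsilon^{-1})\|Y\|^2 .$$
By (A1) and (A2), it follows that $J_{Xt}(v)+C\|X\|^2-\lambda_0\mathbb E^0\int_t^T\|v\|^2$ is jointly convex in $(X,v)$, for some $C,\lambda_0>0$. So there is a unique minimizer $\hat v$, whose $L^2$ norm is at most $C(1+\|X\|)$. Also $V+C\|\cdot\|^2$ is convex with quadratic growth, hence continuous.

*Optimality condition.* Differentiation in $v$ shows that $v$ is optimal if and only if $l_v(X(s),v(s))+Z(s)=0$, where
$$Z(s)=\Pi_s\mathbb E^0\Big[D_XG(X(T))+\int_s^T\big(l_x(X(r),v(r))+D_XF(X(r))\big)dr\ \Big|\ \mathcal B^s\Big].\tag{A.1}$$
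In that case $v=H_p(X,Z)$ and $l_x=H_x(X,Z)$.

As in [BGY, Remark 4.4], minimize first over the controls adapted to $X$ and to the increments of $\sigma w$ and $b$ after $t$. By Section 2.1, the resulting $Z$ is adapted to the same filtration. The optimality condition therefore holds, and this minimizer is $\hat v$. In particular, $V$ is the value function of [BGY], and $Z(t)$ is $\sigma(X)$-measurable with $\|Z(t)\|\le C(1+\|X\|)$.

*Semiconcavity.* Start from $X\pm Y$ and use the controls $\hat v\mp\tau^{-1}Y\mathbf 1_{[t,t+\tau]}$. Both states join the optimal one at time $t+\tau$. Hence
$$V(X+Y,t)+V(X-Y,t)-2V(X,t)\le C\big(\tau^{-1}\|Y\|^2+\tau\|Y\|\,\omega_\gamma(\|Y\|)\big).$$
With $\tau=\min(T-T',\|Y\|^{1-\theta})$, the right side is at most $C_{T'}\|Y\|\,\omega_\theta(\|Y\|)$.

Let $P$ be a subgradient at $X$ of the convex function $V_1=V(\cdot,t)+C\|\cdot\|^2$. Then
$$0\le V_1(X+Y)-V_1(X)-\langle P,Y\rangle\le C_{T'}\|Y\|\,\omega_\theta(\|Y\|).$$
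So $V$ is Fréchet differentiable. Apply this expansion at $X$ with increments $Y$ and $Y+Y'$, and at $X+Y$ with increment $Y'$, where $\|Y'\|=\|Y\|$. Subtracting gives the first estimate in (4.1).

*Identification of $Z$.* The function $Y\mapsto J_{Yt}(\hat v)-V(Y,t)$ is nonnegative and vanishes at $X$. Thus $\mathcal U(X,t)=Z(t)$.

For a random initial condition $\Xi\in L^2(\Omega^0,\mathcal B^s;\mathcal H_s)$, we have
$$\inf_vJ_{\Xi s}(v)=\mathbb E^0V(\Xi,s).\tag{A.2}$$
For simple $\Xi$, this follows by conditioning on $\mathcal B^s$. It extends to all $\Xi$ because both sides are semiconvex and locally bounded, hence continuous. The restriction of $\hat v$ to $[s,T]$ is optimal for $\Xi=X(s)$. So $\Xi\mapsto J_{\Xi s}(\hat v)-\mathbb E^0V(\Xi,s)$ is minimal at $X(s)$, which gives $Z(s)=\mathcal U(X(s),s)$.

Now (A.1) yields (4.2). Finally $\Pi_t\,\mathcal U(X,s)=\mathcal U(X,s)$ for $X\in\mathcal H_t$. So (4.2) and the first estimate in (4.1) imply the second. ∎

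### A.2. PROOF OF THEOREM 4.2

Let $a\in[\theta,1]$. Suppose that on every interval $[0,T']$ with $T'<T$,
$$\|\mathcal U(X+z,t)-\mathcal U(X,t)\|\le C(1+\|X\|+|z|)^N|z|^a.\tag{A.3}$$
We show that the estimate of the theorem then holds for every non-integer $\nu\le\theta(2+a)$.

This suffices. By (4.1), (A.3) holds with $a=\theta$. Since $\theta(2+\theta)>5/4$, it then holds with $a=1$. A second application gives the range $\nu\le3\theta$.

Fix $t\le T'$ and $X\in\mathcal H_t$, and put $\tau_0=\min(1,(T-T')/2)$. The letter $K$ denotes quantities of the form $C(1+\|X\|)^N$, where $C$ and $N$ may change from line to line. Let $P_\tau\varphi(z)=\mathbb E^0\varphi(z+\beta b(\tau))$. With the curves (4.3), define
$$\mathcal Y_s(z)=\Pi_t\Big[\mathcal U(\widehat X(s)+z,s)+\int_t^sf(X^0(r),r)\,dr\Big],$$
so that $\mathcal Y_t(z)=\mathcal U(X+z,t)$.

*Step 1.* We claim that for $t\le s\le s'\le t+\tau$ and $\tau\le\tau_0$,
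$$\|\mathcal Y_s(z)-P_{s'-s}\mathcal Y_{s'}(z)\|\le K\tau^{\nu/2}\big(1+|z|/\sqrt\tau\big)^N.\tag{A.4}$$
Let $Y(\cdot)$ be the optimal state from $\widehat X(s)+z$ at time $s$. Put
$$\zeta(r)=z+\beta(b(r)-b(s)),\qquad Q=1+\|X\|+\tau^{-1/2}\sup_{[s,s']}|\zeta| .$$
By (4.2), the difference in (A.4) equals
$$\Pi_t\mathbb E^0\Big[\mathcal U(Y(s'),s')-\mathcal U(\widehat X(s')+\zeta(s'),s')+\int_s^{s'}\big(f(Y(r),r)-f(X^0(r),r)\big)dr\Big].\tag{A.5}$$
Since $u$ has linear growth, Gronwall's lemma gives $\|Y(r)\|\le CQ$. Therefore $\|Y(r)-X^0(r)-\zeta(r)\|\le CQ\tau$. From (4.1), (A.3) and $\theta\ge a/2$, we obtain
$$\|Y(r)-X^0(r)\|\le CQ\tau^{1/2},\qquad \|\mathcal U(Y(r),r)-\mathcal U(X^0(r),r)\|\le CQ^N\tau^{a/2}.$$
As $a\ge\gamma$, the integral in (A.5) has norm at most $CQ^N\tau^{1+\gamma/2}$. Moreover,
$$\|Y(s')-\widehat X(s')-\zeta(s')\|=\Big\|\int_s^{s'}\big(u(Y(r),r)-u(X^0(r),r)\big)dr\Big\|\le CQ^N\tau^{1+a/2}.$$
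By (4.1), the first difference in (A.5) has norm at most $CQ^N\tau^{\theta(2+a)/2}$. Since $\nu\le\theta(2+a)\le2+\gamma$, taking expectations proves (A.4).

*Step 2.* Put $\tau_j=2^{-j}\tau_0$ and $\varphi_j=P_{\tau_j}\mathcal Y_{t+\tau_j}$. Then
$$\varphi_{j+1}-\varphi_j=P_{\tau_{j+1}}\big(\mathcal Y_{t+\tau_{j+1}}-P_{\tau_{j+1}}\mathcal Y_{t+\tau_j}\big).$$
We use (A.4) and differentiate the Gaussian kernel. For $|z|\le\sqrt{\tau_j}$ and $i\le3$, this gives
$$\|\mathcal Y_t(z)-\varphi_j(z)\|\le K\tau_j^{\nu/2},\qquad \|D^i(\varphi_{j+1}-\varphi_j)(z)\|\le K\tau_j^{(\nu-i)/2}.$$
Also $\|D^i\varphi_0\|\le K$ on $B_1$.

Let $p=\lfloor\nu\rfloor$. The Taylor polynomials $\pi_j$ of degree $p$ of $\varphi_j$ at $0$ converge to a polynomial $\pi$, with coefficients bounded by $K$. If $\tau_{J+1}<|z|^2\le\tau_J$, write $\mathcal Y_t-\pi=(\mathcal Y_t-\varphi_J)+(\varphi_J-\pi_J)+(\pi_J-\pi)$. Then
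$$\begin{aligned}\|\mathcal Y_t(z)-\pi(z)\|&\le K\tau_J^{\nu/2}+K|z|^{p+1}\sum_{j\le J}\tau_j^{(\nu-p-1)/2}+K\sum_{j\ge J}\sum_{i\le p}|z|^i\tau_j^{(\nu-i)/2}\\&\le K|z|^\nu ,\end{aligned}$$
because $p<\nu<p+1$.

The same holds with $X+z_0$ in place of $X$. Uniform approximation to order $\nu$ by polynomials at every point characterizes $C^\nu$ (see [K, Theorem 3.3.1]). Applying this to $\langle\mathcal U,Y\rangle$, uniformly in $\|Y\|\le1$, proves the estimate.

Finally, interpolation between this estimate and (4.1) shows that the $z$-derivatives of $\mathcal U$ of order less than $3\theta$ are continuous in $(X,t)$. In particular, $\mathcal C=\sum_j\langle\partial_{z_j}\mathcal U,e^j\rangle$ is continuous. ∎

### A.3. PROOF OF THEOREM 4.3

Now $\nu=3\theta$ lies in $(2,3)$, so $\Delta_z\mathcal U$ exists and is continuous. Apply $\Delta_z$ to
$$V(X+Y,t)-V(X,t)=\int_0^1\langle\mathcal U(X+sY,t),Y\rangle\,ds .$$
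This gives $D_X\mathcal C=\Delta_z\mathcal U$. By (A.4), Theorem 4.2 and Taylor's formula,
$$\mathcal U(X,t)=P_\tau\mathcal Y_{t+\tau}(0)+O(\tau^{\nu/2})=\mathcal Y_{t+\tau}(0)+\frac{\beta^2\tau}2\Delta\mathcal Y_{t+\tau}(0)+O(\tau^{\nu/2}).$$
Subtract $\mathcal U(X,t)$, divide by $\tau$ and let $\tau\downarrow0$. The continuity of $f$ and $\Delta_z\mathcal U$ gives (4.4). ∎

## APPENDIX B. PROOF OF PROPOSITION 5.1

We drop the index $k$ from $a_k,r_k,y_k,\tau_k$, and put $c_0=2^{-11}\mu$. Note that
$$y^2/\tau=\tau y^{1+\gamma}=y^{1+\theta}.$$
Also $r^2/\tau\to0$ for fixed $\delta$, since $y\ge\delta r^4$ and $1-\theta<1/2$.

*Step 1: a general upper bound.* By (5.2) and (C1), $(S-R)^+$ does not increase along a free motion that starts with $S<2R$. So the nonnegative function $\widetilde V$ vanishes on $\{S\le R\}$, and so does its gradient. The distance from $X$ to this set is $(S(X)-R)^+$. By (4.1),
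$$0\le\widetilde V(X,s)\le C\big((S(X)-R)^+\big)^{1+\theta}\qquad\text{if }S(X)\le R+1,\ s\le\tfrac{t+T}2 .\tag{B.1}$$

*Step 2: the centre.* From $X^k+yY^k$, follow the free motion for a time $\sqrt\delta\,r^2$. Initially $S^2-R^2\le3R\delta ar^3$. On the event in (C2), this quantity decreases at rate at least $2c\,ar$ while it is positive. If $\delta$ is small, it reaches $0$ within the allotted time.

Continue optimally afterwards. By (A.2) and (B.1),
$$\widetilde V(X^k+yY^k,t)\le\sqrt\delta\,r^2y^{1+\gamma}+C\sqrt\delta\,y^{1+\theta}\le c_0\,y^{1+\theta},\tag{B.2}$$
for $\delta$ small and $k$ large. Fix this $\delta$, and take $M$ from (C3).

*Step 3: away from the centre.* Let $z$ be as in (C3), and let $X(\cdot)$ be the free motion from $X^k+yY^k+z$. On the event in (C3), equation (5.2) gives, on $[t,t+\tau]$,
$$S^2-R^2\ge e^{-2\kappa\tau}(2R+y)y-y/2 .$$
Since $S\le R+y$, it follows that $S(X(s))-R\ge y/2$ for large $k$.

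Let $X^v$ be the state for any control $v$ and the same initial condition. Put $\alpha=v-B(X^v)$. Gronwall's lemma gives $\|X^v(s)-X(s)\|\le2\int_t^{t+\tau}\|\alpha\|$ on $[t,t+\tau]$. On the event in (C3) there are two cases.

- If $\int_t^{t+\tau}\|\alpha\|\ge y/8$, then $\int\Lambda\,ds\ge2^{-9}y^2/\tau$ by the Cauchy–Schwarz inequality.
- Otherwise $S(X^v)-R\ge y/4$ on $[t,t+\tau]$, and the penalty is at least $2^{-5}\mu\,\tau y^{1+\gamma}$.

The event has probability at least $1/2$. Therefore
$$\widetilde V(X^k+yY^k+z,t)\ge2c_0\,y^{1+\theta}.\tag{B.3}$$

*Step 4: conclusion.* Since $\widetilde V(X^k+z,t)=0$, we may set
$$\varphi(z)=\frac1y\widetilde V(X^k+yY^k+z,t)=\int_0^1\langle D_X\widetilde V(X^k+syY^k+z,t),Y^k\rangle\,ds .$$
This function is $C^2$, because $\nabla_zV=\mathbb E^1\mathcal U$ is $C^1$ in $z$ by Theorem 4.2.

Let $q(z)=(|z'|^2-|z''|^2/n)/(Mr)^2$. Consider $\varphi-\frac12c_0y^\theta q$ on the cylinder $\{|z'|\le Mr,\ |z''|\le2\sqrt n\,Mr\}$. At $0$ it is at most $c_0y^\theta$, by (B.2). On the boundary it is at least $\frac32c_0y^\theta$: use (B.3) and $q\le1$ where $|z'|=Mr$, and use $\varphi\ge0$ and $q\le-3$ on the rest. So it has an interior minimum $z^k$, at which
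$$\Delta\varphi(z^k)\ge\tfrac12c_0y^\theta\Delta q\ge2c_0y^\theta/(Mr)^2 .$$
This is (5.3).

Next, (B.1)–(B.3) give $\sup|\varphi|\le Cy^\theta$ and $\sup_{B_\varrho}|\nabla\varphi|\ge c_0y^\theta/(Mr)$. On $B_\varrho$ we have the interpolation inequality
$$\|\nabla\varphi\|_\infty\le C\|\varphi\|_\infty^{1-1/\nu}\|\varphi\|_{C^\nu}^{1/\nu}.$$
It yields $\|\varphi\|_{C^\nu(B_\varrho)}\ge c\,y^\theta r^{-\nu}$, which implies (5.4). ∎

## APPENDIX C. PROOFS FROM SECTION 6

### C.1. PRELIMINARIES

Let $\chi$ be smooth and nonincreasing on $[0,\infty)$, equal to $1$ on $[0,6/5]$ and to $0$ on $[5/4,\infty)$. Let $\epsilon>0$ be small, and choose $R\ge1$ such that $\kappa\le\epsilon$. Define
$$\Omega_k^0=\Big\{\sup_{[t,t+\tau_k]}|\beta(b-b(t))|\le\tau_k^{1/4}\Big\},\qquad \Omega_k^1=\Big\{\sup_{[t,t+\tau_k]}|\sigma(w-w(t))|\le\tau_k^{1/4}\Big\}.$$
Their complements have probability $O(y_k^N)$ for every $N$.

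**Lemma C.1.** *Consider an Itô process in $\mathbb R^d$, $d\ge3$, with bounded drift and constant nondegenerate diffusion matrix, on a time interval of length at most $1$. Suppose it starts at distance at least $Mr/2$ from the centre of a ball of radius $3r$. Then it enters the ball with probability at most $CM^{-1/2}$. Its expected time in the ball is at most $Cr^2M^{-1/2}$.*

*Proof.* Without drift, the hitting probability is at most $C/M$. From any starting point, the total time in the ball has second moment at most $Cr^4$, by transience and scaling. From our starting point, this second moment is at most $Cr^4/M$, by the strong Markov property. The Girsanov density is bounded in $L^2$, so the Cauchy–Schwarz inequality gives both claims. ∎

### C.2. PROOF OF THEOREM 6.1

*The data.* For $k\ge4$ and $j\in\mathbb Z$, put $r_k=2^{-k^2}$ and $x^{kj}=(R+2^{-k})e^1+10Rj\,e^2$. Given $a_k\in[r_k,1]$, let
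$$\psi_{kj}(x)=\epsilon a_kr_k\,\chi\Big(\frac{|x-x^{kj}|}{r_k}\Big),\qquad\psi=\sum_{k,j}\psi_{kj},\qquad g(x_1)=\epsilon x_1\Big(1-\chi\Big(\frac{|x_1|}R\Big)\Big).$$
The copies with $j\ne0$ are needed only for Theorem 6.3. The function $g$ is nondecreasing. We have $0\le\psi\le2^{-16}\epsilon$, and $\psi$ is supported in $\{|x_1-R|\le R/10\}$. With $q=v+\kappa x_1e^1$, define
$$\Gamma(x,q)=\epsilon x_1\Big(1-\chi\Big(\frac{|x_1|}R\Big)\chi\Big(\frac{|q|}R\Big)\Big)+\sum_{k,j}\psi_{kj}(x)\,\chi\Big(\frac{|q|}{r_k}\Big),$$
$$l(x,v)=\tfrac12\big|q+\Gamma(x,q)e^1\big|^2,\qquad B(x)=-\big(\kappa x_1+g(x_1)+\psi(x)\big)e^1 .$$

The summands $\Gamma_\iota$ of $\Gamma$ have disjoint supports. Hence $l=\frac12|q|^2+\sum_\iota(q_1\Gamma_\iota+\frac12\Gamma_\iota^2)$. Rescaling by $r_k$ shows that the term of index $(k,j)$ has $C^2$ norm at most $C\epsilon a_k$. Rescaling by $R$ shows that the first term has Hessian at most $C\epsilon$. Here $C$ depends only on $n$ and $\chi$.

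Thus $l\in C^{1,1}$ and $|D^2(l-\frac12|v|^2)|\le C\epsilon$. If $a_k\to0$, then $l\in C^2$. For small $\epsilon$, (A1)–(A3) hold with $F=\mu\phi(S-R)$ and $G=0$, for every $\mu\in(0,1]$.

At $q^*=-(g+\psi)e^1$, the cutoffs in $q$ equal $1$ wherever their coefficient is nonzero. So $q^*+\Gamma(x,q^*)e^1=0$. Since $|\Gamma_q|\le1/2$ and $q-q^*=v-B(x)$, we get
$$l(x,B(x))=0,\qquad l(x,v)\ge\tfrac18|v-B(x)|^2 .$$
Therefore (5.1) holds with $W=0$, and $A(X)=\operatorname{Cov}(X_1,g(X_1)+\psi(X))$. We take $X^k=X^*+2^{-k}e^1$ and $Y^k=\xi e^1$.

*Condition (C1).* Let $\bar x=\overline X_1$, so that
$$A=\mathbb E^1\big[(X_1-\bar x)\big(g(X_1)+\psi(X)-g(\bar x)\big)\big].$$
Suppose first that $\bar x\le0.9R$ or $\bar x\ge1.25R$. Then the integrand is nonnegative. Off the support of $\psi$, this follows from the monotonicity of $g$. On the support, $g(X_1)=0$, and either $X_1\ge\bar x$ and $g(\bar x)\le0$, or $X_1<\bar x$ and $g(\bar x)>\psi$.

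Suppose now that $0.9R<\bar x<1.25R$. For every real $x$,
$$(x-\bar x)(g(x)-g(\bar x))\ge\frac{\epsilon}{676}\,(x^2-1.69R^2).$$
Indeed, the right side is nonpositive if $|x|\le1.3R$. Otherwise $g(x)=\epsilon x$ and $0\le g(\bar x)\le\epsilon\bar x$, so the left side is at least $\epsilon(x/26)^2$. For $S\ge R$, it follows that
$$A\ge\frac{\epsilon}{676}(S^2-0.88R^2)-2^{-16}\epsilon S\ge0 .$$

*Condition (C2).* With probability at least $1-C\sqrt\delta$, we have $|\beta(b-b(t))|\le r_k/4$ on $[t,t+\sqrt\delta\,r_k^2]$. For small $\delta$, this gives $\|X(s)-X^k\|\le r_k/2$ on that interval. By Chebyshev's inequality, $\mathbb P^1(|X(s)-x^{k0}|\le r_k)\ge1/4$. Also $|\overline X_1(s)|\le R/10$ and $\operatorname{Cov}(X_1,g(X_1))\ge0$. Hence $A\ge\frac15R\epsilon a_kr_k$.

*Condition (C3).* On $\Omega_k^0\times\Omega_k^1$ we have $|X(s)-X(t)|\le C\tau_k^{1/4}=o(2^{-k})$. So $g+\psi=\psi_{k0}$ along the path. On $\Omega^0_k$, the fourth moments of $X(s)$ under $\mathbb P^1$ are bounded, so the complement of $\Omega_k^1$ contributes $o(y_k)$ to $A$. Thus, on $\Omega_k^0$,
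$$A^+\le3Ra_kr_k\,\mathbb P^1\big(\Omega_k^1\cap\{|X(s)-x^{k0}|\le3r_k\}\big)+o(y_k).$$
Apply Lemma C.1 under $\mathbb P^0\otimes\mathbb P^1$, with diffusion matrix $\sigma\sigma^*+\beta^2I$. We may truncate the drift outside a large ball, since this changes nothing on $\Omega_k^0\times\Omega_k^1$. We obtain
$$\mathbb E^0\Big[\mathbf 1_{\Omega_k^0}\int_t^{t+\tau_k}A^+ds\Big]\le Ca_kr_k^3M^{-1/2}+o(y_k).$$
This is at most $y_k/16$ for large $M$ and $k$. Markov's inequality gives (C3).

*Conclusion.* Take $a_k=1/k$. Then (5.4) gives (a). Since $\mathcal C(X^k+z^k,t)=0$, and since $3\theta<2$ when $\gamma<1/3$, (5.3) gives (b).

For $\gamma=1/3$, take $a_k=1$. By (5.3), difference quotients of $\mathcal C$ stay above a positive constant arbitrarily near $X^*$. But $\mathcal C$ vanishes on the open set $\{S<R\}$, whose closure contains $X^*$. A continuous gradient would vanish at $X^*$, which is a contradiction. ∎

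### C.3. PROOF OF THEOREM 6.2

In this example, the small scales come from small masses placed far away. Their momentum is very sensitive to translations.

*The Lagrangian.* Let $\rho:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,2R]$ and to $1$ on $[3R,\infty)$. Let $\eta>0$ be small, depending on all previous constants. Put
$$K(x,p)=\rho(x_1)\,\chi(|p'|)\arctan(p_1-\kappa x_1),\qquad H(x,p)=-\tfrac12|p|^2-\eta K(x,p),$$
and $l(x,v)=\max_p\,(H(x,p)-p\cdot v)$.

All derivatives of $K$ are bounded. The maximizer solves $p=-v-\eta K_p(x,p)$, and $l_v=-p$, $l_x=-\eta K_x(x,p)$. By the implicit function theorem, $l$ is smooth with bounded derivatives of order at least two, and $|D^2(l-\frac12|v|^2)|\le C\eta$. Its Hamiltonian is $H$.

Since $n\ge4$, the variable $p_1$ is not part of $p'$. Hence $0\le K_{p_1}\le1$, and $K_{p_1}=0$ for $x_1\le2R$.

*The mean field costs.* Let $I=\{n-2,n-1,n\}$. Let $\zeta\in C_c^\infty(\mathbb R)$ satisfy $\zeta(s)=s$ for $|s|\le5R^2$. Define
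$$W=\frac\kappa2S^2+\frac\eta2\,\rho(\overline X_1+R)\,\zeta(S^2)+\frac\eta2\sum_{i\in I}\zeta(\overline X_i)\,\zeta(\operatorname{Var}X_i),\qquad P=D_XW,$$
$$F_0=-\mathbb E^1H(X,P)-\frac{\beta^2}2\Delta_zW-\sum_i|\sigma^*e^i|^2\frac{\partial W}{\partial(\operatorname{Var}X_i)} .$$
We take $F=F_0+\phi(S-R)$ and $G=W$.

Each Fréchet derivative of $W-\frac\kappa2S^2$ is $O(\eta)$, uniformly on $\mathcal H$. The same is true of $\|P\|^2-\kappa^2S^2$. The functional $\mathbb E^1K(X,P)$ has a Lipschitz gradient, uniformly in $\eta\le1$. So $D_XF_0$ and $D_XW$ have Lipschitz constants at most $\epsilon+C\eta$, and (A1)–(A3) hold.

The functional $W$ depends on finitely many means and variances. Under any control,
$$d\overline X=\overline v\,ds+\beta\,db,\qquad d\operatorname{Var}X_i=\big(2\operatorname{Cov}(X_i,v_i)+|\sigma^*e^i|^2\big)ds .$$
Itô's formula for $W$ therefore gives (5.1), with $\mu=1$ and
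$$\Lambda(X,v)=\mathbb E^1\big[l(X,v)+P\cdot v-H(X,P)\big],\qquad B(X)=H_p(X,P).$$
The lower bound on $\Lambda$ follows from the uniform convexity of $l$ in $v$.

*Condition (C1).* For $S\le2R$,
$$A=\eta\,\rho(\overline X_1+R)\,S^2+\eta\,\mathbb E^1\big[(X_1-\overline X_1)K_{p_1}(X,P)\big].\tag{C.1}$$
If $\overline X_1\le2R$, both terms are nonnegative. Otherwise $A\ge\eta(S^2-S)$, which is nonnegative for $S\ge R$.

*The initial conditions.* For large $k$, put $L=2^k$, $a_k=1/k$ and $r_k=1/(\eta L)$. Choose $E_k\in\mathcal G^0$ with probability $a_k/L^2$. Let $\widetilde X^k$ equal $(L,\dots,L)$ on $E_k$ and $X^*$ elsewhere. Then $\widetilde X^k\to X^*$ in $\mathcal H$.

Set $Y^k=\widetilde X_1^ke^1/S(\widetilde X^k)$. Let $X^k$ be $\widetilde X^k$ with its first coordinate replaced by $RY_1^k$. These sequences meet the requirements of Section 5.2.

Consider the free motion from $X^k+y_kY^k+z$, with $z=O(r_k)$, on the event $\Omega_k^0$ and for $s\le t+\tau_k$. There $\|X(s)-X^*\|=o(1)$, so
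$$P_1=\kappa(X_1-\overline X_1),\qquad P_i=\eta\,\overline X_i(X_i-\overline X_i)+\tfrac\eta2\operatorname{Var}X_i\quad(i\in I),$$
where these variances are $o(1)$. In particular, $|B(X(s))|\le C(1+|X(s)|)$ pointwise. On $\Omega_k^1$ it follows that $|X(s)-X(t)|\le o(1)(1+|X(t)|)$.

On $\Omega_k^1\setminus E_k$ we thus have $X_1<2R$ and $K_{p_1}=0$. On $\Omega_k^1\cap E_k$, every coordinate of $X-\overline X$ is $L(1+o(1))$, and
$$K_{p_1}=(1+o(1))\,\chi(|P'|),\qquad |P'|=(1+o(1))\,\frac{|\overline X'|}{r_k}+o(1).\tag{C.2}$$
The process $\overline X'$ has diffusion matrix $\beta^2I$. Its drift is bounded on $\Omega^0_k$, and it starts at $z'+o(r_k)$.

*Condition (C2).* Let $z=0$. With probability at least $1-C\sqrt\delta$, the event $\Omega^0_k$ holds and $|\overline X'|\le r_k$ on $[t,t+\sqrt\delta\,r_k^2]$. Then $\chi(|P'|)=1$ in (C.2). The events $E_k$ and $\Omega_k^1$ are independent, and the integrand in (C.1) is nonnegative. Hence
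$$A\ge\tfrac12\eta L\,\mathbb P^1(E_k)=\tfrac12\eta^2a_kr_k .$$

*Condition (C3).* Let $|z'|=Mr_k$ with $M$ large. Apply Lemma C.1 to $\overline X'$, with its drift truncated. With probability at least $1/2$, the event $\Omega_k^0$ holds and $|\overline X'|\ge3r_k$ on $[t,t+\tau_k]$. By (C.2), $K_{p_1}$ then vanishes on all of $\Omega_k^1$. So $A\le\eta S\,\mathbb P^1(\Omega^1\setminus\Omega_k^1)^{1/2}=o(y_k)$.

Proposition 5.1 applies. Since $W$ is smooth, (a) and (b) follow as in Section C.2. ∎

### C.4. PROOF OF THEOREM 6.3

Use the Lagrangian of Section C.2, with $R=1$, $\kappa=0$ and $a_k=1/k$. Let $V^\mu$ be the value function of that section for the cost $\mu\phi(S-1)$. Write
$$\mathcal V^\mu(y,z)=V^\mu\big((1+y)\xi e^1+z,\,t\big).$$
Since $\sigma=0$, the optimal state from this initial condition depends only on $\xi$ and $b$. It is therefore a pair of points.

We have $H(x,0)=0$, so $|H_x(x,p)|\le C|p|$. By (A.1) and Gronwall's lemma, $\|Z(s)\|\le C\mu$ almost surely. As $H_p(x,0)=B(x)$, the optimal control satisfies, at both points,
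$$|\hat v(s)-B(X(s))|\le C\mu.\tag{C.3}$$

Define $\Phi(x)=2\eta\,\phi(|x_1|/2-1)\,\chi(|x|/4)$. Since $\phi(|x_1|/2-1)$ is convex, $D^2\Phi\ge-C\eta I$ in the sense of distributions. So (A1)–(A3) hold for small $\eta$.

Let $(E_j)_{j\ge1}$ be a $\mathcal G^0$-measurable partition, independent of $\xi$, with probabilities $p_j=2^{-j}$. For $|y^j|,|z^j|\le1/10$, put
$$X=(1+y^j)\xi e^1+z^j+10j\,e^2\quad\text{on }E_j .$$
We claim that
$$V(X,t)=\sum_jp_j\,\mathcal V^{\eta p_j}(y^j,z^j).\tag{C.4}$$

On $E_j$, use the optimal control of the problem with $\mu=\eta p_j$, recalling that $l$ is $10$-periodic in $x_2$. The field $B$ is parallel to $e^1$ and has Lipschitz constant $C\epsilon$. By (C.3), for small $\epsilon$ and $\eta$, the two points of each pair stay within distance $4$ of each other. Different pairs stay more than $5$ apart.

Along this trajectory, $D_XF(X(s))=2\int D\Phi(X(s)-x^1)\,dm_s(x^1)$, where $m_s$ is the law of $X(s)$. On $E_j$ only the other point of pair $j$ contributes, and the result is the gradient of $\eta p_j\phi(S-1)$ for that pair. The optimality condition of Section A.1 therefore holds, so the combined control is optimal. Its cost is the right side of (C.4), which proves the claim.

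Apply (5.3) with $\mu=\eta p_j$. Since $3\theta<2$, there are $|z^j|\le1/20$ and $\bar y^j\in(0,1/20)$ such that the continuous function $c_j(y)=\Delta_z\mathcal V^{\eta p_j}(y,z^j)$ satisfies
$$c_j(0)=0,\qquad c_j(\bar y^j)\ge2^j\,\bar y^j .$$
By the mean value theorem, there is $y^j\in(0,\bar y^j)$ at which either $c_j$ is not differentiable or $c_j'(y^j)\ge2^j$. Define $X$ with these $y^j$ and $z^j$.

By (C.4), for small $s$,
$$\mathcal C(X+s\mathbf 1_{E_j}\xi e^1,t)-\mathcal C(X,t)=p_j\big(c_j(y^j+s)-c_j(y^j)\big).$$
Suppose that $\mathcal C(\cdot,t)$ had a Gâteaux derivative $D\in\mathcal H$ at $X$. Then every $c_j$ would be differentiable at $y^j$, and
$$1\le p_jc_j'(y^j)=\langle D,\mathbf 1_{E_j}\xi e^1\rangle\le2^{-j/2}\|D\|\qquad\text{for all }j .$$
This is impossible. ∎
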